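# SPARSE MULTIPLIERS IN NONSMOOTH CONE-CONSTRAINED OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We sharpen the coderivative multiplier rule of Mordukhovich and Nghia for programs with the constraint $f(x)\in-\Theta$, where $\Theta$ is a closed convex cone with nonempty interior in an arbitrary Banach space. For $n$-dimensional decision spaces we extend the rule to continuous $f$ and bound the number of terms in the multiplier. If $f$ is locally Lipschitzian, the multiplier can be chosen as a combination of at most $n$ weak* limits of extreme generators of the dual cone. If the cost is locally Lipschitzian and $f$ is $\alpha$-Hölder, the bound is $1+\lfloor (n-1)/\alpha\rfloor$. This number is optimal for $\alpha=1$, and also for $n\ge4$ when $(n-1)/\alpha$ is not an integer. In Asplund spaces we obtain fuzzy versions and, for Lipschitzian $f$, a pointbased bound in terms of the Hausdorff dimension of the range of $f$.

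**Key words:** variational analysis, cone-constrained optimization, coderivatives, sparse multipliers, Hölder continuity, semi-infinite programming

**MSC subject classifications:** 49J52, 49J53, 90C22, 90C34, 90C46

## 1 Introduction

This paper concerns the *cone-constrained program*

$$\text{minimize }\ \vartheta(x)\ \text{ subject to }\ f(x)\in-\Theta\subset Y,\quad x\in\Omega\subset X. \tag{1.1}$$

Mordukhovich and Nghia [13, Theorem 4.1] treated Asplund spaces $X$, arbitrary Banach spaces $Y$, and locally Lipschitzian $f$. Under qualification and normal compactness conditions on $(\vartheta,\Omega)$, they associated with each solution $\bar x$ a multiplier $y^*$ from the dual cone $\Theta_+$ such that $\langle y^*,f(\bar x)\rangle=0$ and one of the inclusions

$$0\in\partial\vartheta(\bar x)+\overline D^*_Nf(\bar x)(y^*)+N(\bar x;\Omega), \tag{1.2}$$

$$0\in\partial^\infty\vartheta(\bar x)+\overline D^*_Nf(\bar x)(y^*)+N(\bar x;\Omega) \tag{1.3}$$

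holds. If $\operatorname{int}\Theta\ne\emptyset$, then $y^*\neq0$ in (1.3). Otherwise their second alternative is satisfied trivially by $y^*=0$; see [13, Proposition 4.2].

This rule does not restrict the structure of $y^*$. In semi-infinite programming it produces a general Radon measure, or a finitely additive one. For *smooth* data on $\mathbb R^n$ much more is known. John [9] showed that $n$ constraints suffice, and in semidefinite programming the argument of Barvinok [2] and Pataki [14] yields a multiplier whose rank $r$ satisfies $r(r+1)/2\le n$; see also [3, 6]. These reductions depend on the linearity of $y^*\mapsto\nabla f(\bar x)^*y^*$.

For nonsmooth data, Carathéodory's theorem applies once the coderivative has been enlarged to a sum of subdifferentials of the individual constraints. The closest result of this kind known to us is due to Pérez-Aros [15, Theorem 3.8]. It estimates subgradients of suprema of lower semicontinuous functions by sums $\sum\lambda_t\widehat\partial f_t(x_t)$ with at most $\dim X+1$ terms, taken at different points. Such sums ignore cancellation between constraints: for $f_1=|\cdot|=-f_2$ we have $\partial(f_1+f_2)(0)=\{0\}$, while $\partial f_1(0)+\partial f_2(0)=[-2,2]$. They therefore do not give a sparse multiplier in (1.2). Non-Lipschitzian programs are studied, from the viewpoint of approximate stationarity, by Kruger and Mehlitz [11]. We know of no earlier sparsity bound for the coderivative rule itself with nonsmooth nonconvex data.

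Our main results, for $\operatorname{int}\Theta\neq\emptyset$, are as follows.

- If $\dim X=n$, the rule holds for every *continuous* $f$, with a suitably formulated singular alternative. The multiplier can be chosen *$n$-sparse* when $f$ is locally Lipschitzian. It can be chosen *$(1+\lfloor(n-1)/\alpha\rfloor)$-sparse* when $\vartheta$ is locally Lipschitzian and $f$ is $\alpha$-Hölder (Theorem 5.1).
- If $X$ is Asplund, the assumptions of [13] give a $(d+1)$-sparse multiplier whenever the local range of $f$ has zero $(d+1)$-dimensional Hausdorff measure (Theorem 5.2). The case $d=\infty$ is the rule (1.2)–(1.3).
- For $n\ge4$ the Hölder bound is attained, except possibly when $(n-1)/\alpha$ is an integer (Theorem 6.1). In these dimensions John's bound $n$ thus holds for $\alpha>(n-1)/n$ and fails for $\alpha<(n-1)/n$.

The proof does not thin out a given multiplier. We relax the constraint generically and differentiate the value function. Generic perturbations are classical for smooth programs [16], and the link between value functions and multipliers goes back at least to Clarke [5]. The passage to finite-dimensional subspaces and finitely many constraints follows the proof of [13, Theorem 3.2].

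Section 2 collects the tools, and Section 3 proves the perturbation lemma. Sections 4 and 5 derive fuzzy and pointbased conditions. Section 6 establishes sharpness, and Section 7 treats semi-infinite and semidefinite programs.

We write $\mathbb B_r(x)$ for closed balls, $\mathbb B^*$ for the dual unit ball, $\mathrm{cl}^*$ for the weak* closure, $\iota_\Omega$ for the indicator function, and $\mathcal H^s$ for Hausdorff measure.

## 2 Tools of Variational Analysis

**Standing Assumptions.** The space $X$ is Asplund and $Y$ is Banach. The function $\vartheta\colon X\to(-\infty,\infty]$ is lower semicontinuous (l.s.c.), $\Omega$ is closed, and $f$ is continuous. The closed convex cone $\Theta\ne Y$ has an interior point $e_0$. The point $\bar x$ is a local solution of (1.1) with $\vartheta(\bar x)<\infty$.

Let $\Theta_+:=\{y^*\mid\langle y^*,y\rangle\ge0\text{ for all }y\in\Theta\}$. Since $e_0\in\operatorname{int}\Theta$, there is $c_0>0$ with

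$$\|y^*\|\le c_0\langle y^*,e_0\rangle\quad\text{for all }y^*\in\Theta_+. \tag{2.1}$$

Hence the base $\Delta:=\{y^*\in\Theta_+\mid\langle y^*,e_0\rangle=1\}$ is weak* compact.

We use the regular, limiting, and singular subdifferentials $\widehat\partial,\partial,\partial^\infty$, the normal cones $\widehat N,N$, and the normal compactness properties SNC and SNEC as in [12]. Put $\operatorname{epi}_\Theta f:=\{(x,y)\mid y-f(x)\in\Theta\}$. Following [13], set

$$\widehat D^*f(x)(y^*):=\big\{x^*\ \big|\ (x^*,-y^*)\in\widehat N((x,f(x));\operatorname{epi}_\Theta f)\big\}.$$

This set is empty unless $y^*\in\Theta_+$. For such $y^*$ it equals $\widehat\partial\langle y^*,f\rangle(x)$ if $f$ is Lipschitzian around $x$.

Consider triples with $x_k\to\bar x$ and $x_k^*\in\widehat D^*f(x_k)(y_k^*)$. We write

- $x^*\in D_N^*f(\bar x)(y^*)$ if $(x^*,y^*)$ is the weak* limit of such a sequence $(x_k^*,y_k^*)$;
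- $x^*\in\breve D_N^*f(\bar x)(y^*)$ if it is a weak* cluster point of such a sequence;
- $x^*\in\overline D_N^*f(\bar x)(y^*)$ if it is the weak* limit of such a net.

Each of these sets is contained in the next. We need four known results.

**(T1)** *Weak fuzzy sum rule* [7, Theorem 2]. Let $\varphi_1,\dots,\varphi_k$ be l.s.c. on an Asplund space and $z^*\in\widehat\partial(\sum\varphi_i)(z)$. For each $\eta>0$ and each weak* neighborhood $V^*$ of $0$ there are $z_i\in\mathbb B_\eta(z)$ with $|\varphi_i(z_i)-\varphi_i(z)|\le\eta$ and $z^*\in\sum\widehat\partial\varphi_i(z_i)+V^*$.

**(T2)** *Monotone functions* [4]. A real function on $\mathbb R^m$ that is nonincreasing in each coordinate is Fréchet differentiable almost everywhere. By a linear change of variables, the same holds for monotonicity with respect to any convex cone with nonempty interior.

**(T3)** *Sum and maximum rules* [12, Theorems 3.36 and 3.46]. Suppose that $\vartheta$ is SNEC or $\Omega$ is SNC at $\bar x$, and that

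$$\partial^\infty\vartheta(\bar x)\cap(-N(\bar x;\Omega))=\{0\}. \tag{2.2}$$

Then $\varphi:=\vartheta+\iota_\Omega$ satisfies $\partial\varphi(\bar x)\subset\partial\vartheta(\bar x)+N(\bar x;\Omega)$ and $\partial^\infty\varphi(\bar x)\subset\partial^\infty\vartheta(\bar x)+N(\bar x;\Omega)$. If $\psi$ is locally Lipschitzian and $\psi(\bar x)=0$, then each element of $\partial\max\{\varphi-\varphi(\bar x),\psi\}(\bar x)$ lies in $\partial^\infty\varphi(\bar x)+\partial\psi(\bar x)$ or in $\lambda\partial\varphi(\bar x)+(1-\lambda)\partial\psi(\bar x)$ for some $\lambda\in(0,1]$.

**(T4)** *Whitney extension* [17, Chapter VI, §2.2]. An $\alpha$-Hölder mapping from a compact set $\Gamma\subset\mathbb R^\nu$ into a Euclidean space has an $\alpha$-Hölder extension to $\mathbb R^\nu$ that is smooth off $\Gamma$, with derivative of norm at most $K\operatorname{dist}(\cdot,\Gamma)^{\alpha-1}$ for some constant $K$.

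**Definition 2.1 (sparse multipliers).** Fix an upward directed family $\mathcal C$ of nonzero finite-dimensional closed convex cones $C\subset\Theta_+$ such that every $y\notin-\Theta$ satisfies $\langle y^*,y\rangle>0$ for some $y^*\in\bigcup\mathcal C$. For $d\in\{0,1,\dots,\infty\}$, let $\Sigma_d$ be the union of all faces of dimension at most $d$ of the cones in $\mathcal C$. Elements of the cone $\mathrm{cl}^*\Sigma_d$ are called *$d$-sparse*.

Our results hold for every such family. Two choices are basic.

**(E1)** Take $\Lambda\subset\Delta$ with $-\Theta=\{y\mid\langle y^*,y\rangle\le0\text{ for all }y^*\in\Lambda\}$. By the Krein–Milman theorem, the set of extreme points of $\Delta$ always qualifies. Let $\mathcal C$ consist of the convex cones generated by nonempty finite subsets of $\Lambda$. For $d<\infty$, Carathéodory's theorem shows that each element of $\Sigma_d$ is a nonnegative combination of at most $d$ elements of $\Lambda$. The sum of the coefficients is $\langle y^*,e_0\rangle$, and $\mathrm{cl}^*\Lambda$ is compact. Hence each $d$-sparse multiplier is such a combination of at most $d$ elements of $\mathrm{cl}^*\Lambda$.

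**(E2)** If $\dim Y<\infty$, take $\mathcal C=\{\Theta_+\}$.

**Definition 2.2 (admissible bounds).** Let $L\neq\{0\}$ be a finite-dimensional subspace of $X$. An integer $d\ge0$ is *admissible for $L$* if there is a neighborhood $U$ of $\bar x$ such that $M_0:=\Omega\cap U\cap(\bar x+L)$ has one of the following properties:

**(A1)** $\mathcal H^{d+1}(f(M_0))=0$;

**(A2)** $\vartheta$ is Lipschitzian on $M_0$, $f$ is $\alpha$-Hölder on $M_0$ for some $\alpha\in(0,1]$, and $\alpha d>\dim L-1$.

The value $d=\infty$ is always admissible.

If $f$ is locally Lipschitzian, then $d=\dim L$ satisfies (A1). The least $d$ allowed in (A2) is $1+\lfloor(\dim L-1)/\alpha\rfloor$.

## 3 Multipliers of Generically Perturbed Programs

Let $M\subset\mathbb R^n$ be compact, $\varphi\colon M\to(-\infty,\infty]$ l.s.c., and $g\colon M\to\mathbb R^m$ continuous. Let $Q\subset\mathbb R^m$ be a closed convex cone with nonempty interior. Suppose that $\varphi(\bar x)<\infty$ and $-g(\bar x)\in Q$ for some $\bar x\in M$. Then the value function

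$$v(e):=\min\{\varphi(x)\mid x\in M,\ e-g(x)\in Q\} \tag{3.1}$$

is finite on $Q$.

**Lemma 3.1 (generic sparsity).** *Assume that $d=\infty$, or that $\mathcal H^{d+1}(g(M))=0$, or that $\varphi$ is Lipschitzian and $g$ is $\alpha$-Hölder with $\alpha d>n-1$. Then $v$ is differentiable at almost every $e\in\operatorname{int}Q$, and for almost every such $e$ the vector $y^*:=-\nabla v(e)$ lies in a face of $Q_+$ of dimension at most $d$. Moreover, every minimizer $x_e$ in (3.1) satisfies $\langle y^*,e-g(x_e)\rangle=0$ and*

$$\varphi(x)-\varphi(x_e)+\langle y^*,z-g(x_e)\rangle\ge o(|z-g(x_e)|) \tag{3.2}$$

*as $z\to g(x_e)$, uniformly over $x\in M$ with $z\in g(x)+Q$.*

**Proof.** The function $\min\{v,\varphi(\bar x)\}$ is real-valued on $\mathbb R^m$, is nonincreasing with respect to $Q$, and equals $v$ on $Q$. By (T2), $v$ is differentiable almost everywhere in $\operatorname{int}Q$.

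Take a point $e$ of differentiability and a minimizer $x_e$, and put $q:=e-g(x_e)\in Q$. If $z\in g(x)+Q$, then $v(z+q)\le\varphi(x)$. Expanding $v$ at $e$ gives (3.2). Further, $e$ maximizes $v$ on the convex set $g(x_e)+Q$. Hence $\langle y^*,q'-q\rangle\ge0$ for all $q'\in Q$, which means that $y^*$ lies in the face

$$\Phi(q):=\{z^*\in Q_+\mid\langle z^*,q\rangle=0\}.$$

It remains to show that, for almost every $e$, either $y^*=0$ or $\dim\Phi(q)\le d$. (The set $\{0\}$ is a face because $Q_+$ is pointed.) We may assume that $d<m$.

We first cover $S:=\{q\in Q\mid\dim\Phi(q)\ge d+1\}$ by the classical argument for singular points of convex sets; cf. [1]. For $q\in S$, the set $q-\Phi(q)$ contains a $(d+1)$-dimensional ball. It therefore meets one of the countably many rational affine subspaces of dimension $m-d-1$. The metric projection onto $Q$ is nonexpansive and maps $q-\Phi(q)$ to $q$. Thus $S$ is covered by countably many Lipschitz images $S_j$ of $(m-d-1)$-dimensional cubes. For $\omega\in(0,1]$, each $S_j$ is covered by $O(\omega^{d+1-m})$ balls of radius $\omega$.

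Fix $j$. Let $E_j$ be the set of differentiability points $e\in\operatorname{int}Q$ such that $\nabla v(e)\ne0$ and some minimizer satisfies $e\in g(x_e)+S_j$. We show that $E_j$ is null.

*Case 1: $\mathcal H^{d+1}(g(M))=0$.* The sum of $S_j$ and a ball of radius $\omega\le1$ has measure $O(\omega^{d+1})$. We can cover $g(M)$ by balls of radii $\omega_i$ with $\sum\omega_i^{d+1}$ arbitrarily small. Hence $g(M)+S_j$ is null, and so is $E_j$.

*Case 2: $\varphi$ is Lipschitzian and $g$ is $\alpha$-Hölder.* Fix a unit vector $q_0\in\operatorname{int}Q$. We have $\langle y^*,q_0\rangle>0$ on $E_j$, so it suffices to treat the part of $E_j$ where $\langle y^*,q_0\rangle\ge c$ for a fixed $c>0$.

Split $M$ into $O(\delta^{-n})$ pieces of diameter at most $\delta$. For a piece $M'$, the set $\varphi(M')$ lies in an interval $I$ of length $O(\delta)$. The set $g(M')+S_j$ is covered by $O(\delta^{\alpha(d+1-m)})$ balls of radius $O(\delta^\alpha)$. The points under consideration with $x_e\in M'$ lie in these balls and in the measurable set

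$$G:=\{e\in\operatorname{int}Q\mid v(e)\in I,\ \nabla v(e)\text{ exists},\ \langle\nabla v(e),q_0\rangle\le-c\}.$$

Since $v$ is monotone on lines parallel to $q_0$, each such line meets $G$ in a set of length at most $|I|/c$. By Fubini's theorem, each of the balls meets $G$ in a set of measure $O(\delta^{\alpha(m-1)+1})$. The total measure is

$$O\big(\delta^{-n}\,\delta^{\alpha(d+1-m)}\,\delta^{\alpha(m-1)+1}\big)=O(\delta^{\alpha d-n+1}),$$

which tends to $0$ with $\delta$. $\triangle$

## 4 Fuzzy Optimality Conditions and Subgradients of Supremum Functions

Every weak* neighborhood of $0\in X^*$ contains a set $L^\perp+\varepsilon\mathbb B^*$ with $\dim L<\infty$, and each such set is a weak* neighborhood. The next theorem is thus a sparse version of [13, Theorem 5.2]. It needs no constraint qualification.

**Theorem 4.1 (fuzzy conditions with sparse multipliers).** *Let $d$ be admissible for $L$, and let $\varepsilon>0$.*

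**(a)** *There are $x_0,x_1,x_2\in\mathbb B_\varepsilon(\bar x)$ and $y^*\in\Theta_+$ with $x_1\in\Omega$, $|\vartheta(x_0)-\vartheta(\bar x)|\le\varepsilon$, $\operatorname{dist}(y^*,\Sigma_d)\le\varepsilon$, $|\langle y^*,f(x_2)\rangle|\le\varepsilon$, and*

$$0\in\widehat\partial\vartheta(x_0)+\widehat N(x_1;\Omega)+\widehat D^*f(x_2)(y^*)+L^\perp+\varepsilon\mathbb B^*. \tag{4.1}$$

**(b)** *If $f$ is Lipschitzian around $\bar x$, then (a) holds with $y^*\in\Sigma_d$.*

**(c)** *If $f$ is Lipschitzian around $\bar x$ and $L=X$, there are $x\in\Omega\cap\mathbb B_\varepsilon(\bar x)$ and $y^*\in\Sigma_d$ with $|\vartheta(x)-\vartheta(\bar x)|\le\varepsilon$, $0\le\langle y^*,f(x)\rangle\le\varepsilon$, and*

$$0\in\widehat\partial\big(\vartheta+\iota_\Omega+\langle y^*,f\rangle\big)(x)+\varepsilon\mathbb B^*.$$

**Proof.** Let $P$ be a bounded projection onto $L$, let $|\cdot|$ be a Euclidean norm on $L$, and put $\pi(x):=|P(x-\bar x)|^2$. Choose $\rho>0$ such that $\bar x$ is optimal on $\mathbb B_\rho(\bar x)$ and this ball lies in the neighborhood $U$ of Definition 2.2. Set

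$$M:=\Omega\cap\mathbb B_\rho(\bar x)\cap(\bar x+L),\qquad\varphi:=\vartheta+\pi.$$

Then $\bar x$ is the only minimizer of $\varphi$ among the feasible points of $M$.

Fix $\delta\in(0,\rho)$. The compact set

$$K:=\{x\in M\mid\varphi(x)\le\varphi(\bar x),\ \|x-\bar x\|\ge\delta\}\cup\{x\in M\mid\varphi(x)\le\varphi(\bar x)-\delta\}$$

contains no feasible point. By compactness and directedness there are $C\in\mathcal C$, finitely many $y_i^*\in C$, and $\gamma>0$ with $\max_i\langle y_i^*,f(x)\rangle\ge\gamma$ on $K$.

Let $E:=\operatorname{span}C$, and define $R\colon Y\to E^*$ by $\langle y^*,Ry\rangle:=\langle y^*,y\rangle$. Put $g:=R\circ f$, and let $Q\subset E^*$ be the dual cone of $C$. Then $Q_+=C$ and $R\Theta\subset Q$, while $Re_0\in\operatorname{int}Q$ by (2.1). So Lemma 3.1 applies.

If $e\in Q$ and $\max_i\langle y_i^*,e\rangle<\gamma$, no minimizer in (3.1) belongs to $K$. Therefore

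$$\|x_e-\bar x\|<\delta,\qquad\varphi(\bar x)-\delta<v(e)=\varphi(x_e)\le\varphi(\bar x). \tag{4.2}$$

Using polar coordinates, choose $\bar e\in\operatorname{int}Q$ with $\max_i\langle y_i^*,\bar e\rangle<\gamma$ such that the conclusions of Lemma 3.1 hold at $t\bar e$ for almost all $t\in(0,1)$. Monotonicity and (4.2) give

$$\int_0^1\langle-\nabla v(t\bar e),\bar e\rangle\,dt\le\delta.$$

Hence at one of these points $e=t\bar e$ the vector $y^*=-\nabla v(e)\in\Sigma_d$ satisfies

$$0\le\langle y^*,f(x_e)\rangle=\langle y^*,e\rangle\le\delta. \tag{4.3}$$

Note also that $\vartheta(x_e)\to\vartheta(\bar x)$ and $\nabla\pi(x_e)\to0$ as $\delta\downarrow0$.

By (3.2), the pair $(-\nabla\pi(x_e),-y^*)$ is a regular subgradient at $(x_e,g(x_e))$ of

$$(x,z)\mapsto\vartheta(x)+\iota_\Omega(x)+\iota_{\bar x+L}(x)+\iota_{\operatorname{epi}_Qg}(x,z)$$

on the Asplund space $X\times E^*$. Apply (T1) with $V^*=(L^\perp+\eta\mathbb B^*)\times\eta\mathbb B_E$. The first three functions do not depend on $z$. We thus obtain $x_0,x_1,x_2\in\mathbb B_\eta(x_e)$ with $x_1\in\Omega$ and $|\vartheta(x_0)-\vartheta(x_e)|\le\eta$, together with a normal $(x^*,-\tilde y^*)\in\widehat N((x_2,z_2);\operatorname{epi}_Qg)$, such that

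$$\|\tilde y^*-y^*\|\le\eta,\qquad-\nabla\pi(x_e)\in\widehat\partial\vartheta(x_0)+\widehat N(x_1;\Omega)+x^*+L^\perp+\eta\mathbb B^*.$$

The continuous affine map $(x,y)\mapsto(x,Ry+z_2-g(x_2))$ sends $\operatorname{epi}_\Theta f$ into $\operatorname{epi}_Qg$ and $(x_2,f(x_2))$ to $(x_2,z_2)$. Hence $x^*\in\widehat D^*f(x_2)(\tilde y^*)$. Choosing first $\delta$ and then $\eta$ small, we get (a), with multiplier $\tilde y^*$, from (4.2) and (4.3).

If $f$ is Lipschitzian, put $z=g(x)$ in (3.2). For small $\delta$ this gives

$$-\nabla\pi(x_e)\in\widehat\partial\big(\vartheta+\iota_\Omega+\iota_{\bar x+L}+\langle y^*,f\rangle\big)(x_e),$$

which proves (c). Applying (T1) to this sum leaves $y^*$ unchanged and proves (b). $\triangle$

For Lipschitzian mappings the fuzzy conditions extend to cones without interior points.

**Corollary 4.2 (arbitrary cones).** *Drop the assumption $\operatorname{int}\Theta\ne\emptyset$. Let $f$ be Lipschitzian around $\bar x$, and let $\Lambda\subset Y^*$ be bounded with $-\Theta=\{y\mid\langle y^*,y\rangle\le0\text{ for all }y^*\in\Lambda\}$. Then (4.1) and the accompanying estimates on $x_0,x_1,x_2$ hold with $y^*$ a nonnegative combination of at most $\dim L$ elements of $\Lambda$.*

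**Proof.** Apply Theorem 4.1(b) to the mapping $x\mapsto(\langle y^*,f(x)\rangle)_{y^*\in\Lambda}\in\ell^\infty(\Lambda)$ and the positive cone of $\ell^\infty(\Lambda)$. Use (E1) with the evaluation functionals. $\triangle$

Returning to the standing assumptions, consider the supremum function

$$\psi(x):=\sup_{y^*\in\Delta}\langle y^*,f(x)\rangle=\min\{r\mid f(x)-re_0\in-\Theta\}.$$

**Proposition 4.3 (sparse estimate for the supremum function).** *Let $f$ be Lipschitzian on an open set $U\ni\bar x$. Suppose that $d=\infty$ or $\mathcal H^{d+1}(f(U))=0$. Then every $x^*\in\partial\psi(\bar x)$ belongs to $\overline D_N^*f(\bar x)(y^*)$ for some $(d+1)$-sparse $y^*\in\Delta$ with $\langle y^*,f(\bar x)\rangle=\psi(\bar x)$.*

**Proof.** Choose $u_k\to\bar x$ in $U$ and $u_k^*\in\widehat\partial\psi(u_k)$ converging weak* to $x^*$. The pair $(u_k,\psi(u_k))$ locally solves the program

$$\text{minimize }\ r-\langle u_k^*,x\rangle+k^{-1}\|x-u_k\|\ \text{ subject to }\ f(x)-re_0\in-\Theta$$

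in $X\times\mathbb R$, which we equip with the sum norm. The local range of its constraint mapping lies in the sum of $f(U)$ and a segment. For $d<\infty$ this set has zero $\mathcal H^{d+2}$-measure. So $d+1$ is admissible for $L\times\mathbb R$, for every finite-dimensional $L\subset X$.

Theorem 4.1(b) with $\varepsilon=1/k$ gives $(x_{k,L},r_{k,L})$ within $1/k$ of $(u_k,\psi(u_k))$ and $y^*_{k,L}\in\Sigma_{d+1}$ such that

$$u_k^*\in\widehat\partial\langle y_{k,L}^*,f\rangle(x_{k,L})+L^\perp+\tfrac2k\mathbb B^*,$$

$$|\langle y_{k,L}^*,e_0\rangle-1|\le\tfrac1k,\qquad|\langle y_{k,L}^*,f(x_{k,L})-r_{k,L}e_0\rangle|\le\tfrac1k.$$

Direct the pairs $(k,L)$ by increasing $k$ and $L$. The corresponding subgradients of $\langle y^*_{k,L},f\rangle$ then converge weak* to $x^*$. The multipliers are bounded by (2.1), and any of their weak* cluster points has the required properties. $\triangle$

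## 5 Pointbased Optimality Conditions with Sparse Multipliers

Here is the main result of the paper.

**Theorem 5.1 (sparse multiplier rule).** *Under the standing assumptions let $1\le n:=\dim X<\infty$, and let $d$ be admissible for $X$. In particular, one can take*

- *$d=\infty$ for every continuous $f$;*
- *$d=n$ if $f$ is Lipschitzian around $\bar x$;*
- *$d=1+\lfloor(n-1)/\alpha\rfloor$ if $\vartheta$ is Lipschitzian and $f$ is $\alpha$-Hölder around $\bar x$.*

*Then there is a $d$-sparse $y^*\in\Theta_+$ with $\langle y^*,f(\bar x)\rangle=0$ for which one of the following holds:*

**(i)** $0\in\partial\vartheta(\bar x)+\breve D_N^*f(\bar x)(y^*)+N(\bar x;\Omega)$;

**(ii)** *there are $a^*\in\partial^\infty\vartheta(\bar x)$ and $b^*\in N(\bar x;\Omega)$ with $-a^*-b^*\in\breve D_N^*f(\bar x)(y^*)$ and $(a^*,b^*,y^*)\ne0$.*

*If $f$ is Lipschitzian around $\bar x$ and (2.2) holds, then $y^*\ne0$ in (ii). If every bounded sequence in $\Sigma_d$ has a weak\* convergent subsequence, then $\breve D_N^*$ can be replaced by $D_N^*$.*

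**Proof.** Apply Theorem 4.1(a) with $L=X$ and $\varepsilon=1/k$. We get

$$a_k^*\in\widehat\partial\vartheta(x_{0k}),\qquad b_k^*\in\widehat N(x_{1k};\Omega),\qquad c_k^*\in\widehat D^*f(x_{2k})(y_k^*),$$

where $a_k^*+b_k^*+c_k^*\to0$, the three base points tend to $\bar x$, and $\vartheta(x_{0k})\to\vartheta(\bar x)$. Moreover, $\operatorname{dist}(y_k^*,\Sigma_d)\to0$ and $\langle y_k^*,f(x_{2k})\rangle\to0$. Put $\tau_k:=\|a_k^*\|+\|b_k^*\|+\|y_k^*\|$.

Suppose that $(\tau_k)$ has a bounded subsequence. Along a further subsequence, $a_k^*$, $b_k^*$, and $c_k^*$ converge. Any weak* cluster point $y^*$ of the corresponding multipliers is $d$-sparse and satisfies $\langle y^*,f(\bar x)\rangle=0$. This gives (i).

Otherwise $\tau_k\to\infty$. Along a subsequence, $\tau_k^{-1}(a_k^*,b_k^*,c_k^*)\to(a^*,b^*,-a^*-b^*)$ and the numbers $\tau_k^{-1}\langle y_k^*,e_0\rangle$ converge. Let $y^*$ be a weak* cluster point of $\tau_k^{-1}y_k^*$ along it. Then $y^*$ is $d$-sparse, $\langle y^*,f(\bar x)\rangle=0$, and the inclusions in (ii) hold. If $y^*=0$, then $\tau_k^{-1}\|y_k^*\|\to0$ by (2.1), and so $\|a^*\|+\|b^*\|=1$. This proves (ii).

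If $f$ is Lipschitzian, then $\|c_k^*\|=O(\|y_k^*\|)$. In this case $y^*=0$ would also force $a^*+b^*=0$, contrary to (2.2). Finally, under the sequential compactness assumption, $y^*$ can be chosen as the limit of a subsequence in both cases. $\triangle$

Observe that (ii) also gives $y^*\neq0$, for any continuous $f$, when $\vartheta$ is locally Lipschitzian and $\bar x\in\operatorname{int}\Omega$.

**Theorem 5.2 (sparse multiplier rule in Asplund spaces).** *Under the standing assumptions let $f$ be Lipschitzian around $\bar x$, let $\vartheta$ be SNEC or $\Omega$ be SNC at $\bar x$, and let (2.2) hold. Suppose that $d=\infty$ or $\mathcal H^{d+1}(f(U))=0$ for some neighborhood $U$ of $\bar x$. Then there is a $(d+1)$-sparse $y^*$ with $\langle y^*,f(\bar x)\rangle=0$ such that either (1.2) holds, or $y^*\ne0$ and (1.3) holds.*

**Proof.** We use the maximum-function argument of [13], with Proposition 4.3 as the subgradient estimate. Put $\varphi:=\vartheta+\iota_\Omega$. If $\psi(\bar x)<0$, then $\bar x$ locally minimizes $\varphi$, and (T3) gives (1.2) with $y^*=0$.

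If $\psi(\bar x)=0$, then $\bar x$ locally minimizes $\max\{\varphi-\varphi(\bar x),\psi\}$. By (T3), either $0\in\partial\varphi(\bar x)+\mu\,\partial\psi(\bar x)$ for some $\mu\ge0$, or $0\in\partial^\infty\varphi(\bar x)+\partial\psi(\bar x)$. Now apply the sum rules in (T3), Proposition 4.3, and the positive homogeneity of the coderivative. We obtain (1.2) in the first case and (1.3), with $y^*\in\Delta$, in the second. $\triangle$

Some finite-dimensionality is indispensable for a finite bound. On $\ell^2$, minimize $-\sum_{i\ge1}2^{-i}(x_0+x_i)$ subject to $x_0+x_i\le0$ for all $i\geq1$, with $Y=\ell^\infty$. The singular alternative fails, and the only multiplier is $(2^{-i})_{i\ge1}$.

## 6 Sharpness of the Sparsity Bounds

The linear program of minimizing $-\sum_{i\le k}x_i$ subject to $x_1,\dots,x_k\le0$ has the unique multiplier $(1,\dots,1)$. Taking $k=n$ shows that the Lipschitzian bound is optimal. For Hölder constraints we prove the following.

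**Theorem 6.1 (optimality of the Hölder bound).** *Let $n\ge4$ and $\alpha\in(0,1)$, and let $m$ be a positive integer with $\alpha m<n-1$. There is a program (1.1) with $\Omega=X=\mathbb R^n$, linear $\vartheta$, $\Theta=\mathbb R^{m+1}_+$, and locally $\alpha$-Hölder $f$ that has a solution with the following property. Alternative (ii) of Theorem 5.1 fails, and every multiplier satisfying (i) has all its $m+1$ components positive.*

If $(n-1)/\alpha$ is not an integer, we may take $m+1=1+\lfloor(n-1)/\alpha\rfloor$, so the bound of Theorem 5.1 is attained. If it is an integer, the bound is off by at most one. Letting $\alpha\downarrow0$ shows that, for $n\ge4$, no bound depending only on $n$ exists for continuous constraints. We do not settle the integer case, nor sharpness for $\alpha<1$ and $n=2,3$.

The proof uses a Cantor set joined by arcs, in the spirit of the examples of Whitney [18] and Kaufman [10]. In this section $\|\cdot\|$ is the maximum norm.

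**Lemma 6.2 (a descending Hölder mapping).** *Let $m>\nu\ge3$, $0<\alpha<\nu/m$, and $\kappa\in(0,1)$. There are an $\alpha$-Hölder mapping $F=(p,h)\colon\mathbb R^\nu\to\mathbb R^m\times\mathbb R$ with $h\ge0$ and a point $\bar u$ with $F(\bar u)=0$ such that each $u$ near $\bar u$ has one of the following properties:*

**(D)** *there are $u_k\to u$, $u_k\ne u$, with $h(u_k)-h(u)+\|p(u_k)-p(u)\|\le-\|u_k-u\|$;*

**(S)** *for each $\theta\in\{-1,1\}^m$ there are $u_k$ and $t_k\downarrow0$ with*

$$\|u_k-u\|=o(t_k),\quad p(u_k)-p(u)=t_k\theta+o(t_k),\quad h(u_k)-h(u)\le\kappa t_k+o(t_k).$$

**Proof.** *Step 1: a tree of values.* For $k\ge0$ put

$$\rho_k:=2^{-k^2},\qquad\beta_k:=\kappa\frac{k+1}{k+2}.$$

Let $\delta_k$ be the largest power of $2$ with $4\delta_k\le(\beta_{k+1}-\beta_k)\rho_{k+1}$. Then $\delta_{k+1}\le\delta_k/2$. The *digits* of level $k$ are the elements of

$$D_k:=\{z\in\delta_k\mathbb Z^m\mid\|z\|\le2\rho_k\},$$

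and such a digit is *inner* if $\|z\|\le\rho_k$. Their number is $N_k=2^{2mk+O(\log(k+2))}$.

A *node* of generation $k$ is a word $w=z_0\cdots z_{k-1}$ with $z_j\in D_j$ in which all digits, except possibly the last, are inner. It is *inner* if all its digits are inner, and *outer* otherwise. The empty word is inner, and only inner nodes have children. For a node of generation $k\ge1$ put

$$F_w:=\Big(\sum_{j<k}z_j,\ \ \delta_{k-1}+\sum_{j<k}\beta_j\|z_j\|\Big).$$

Define the *successor* $w^+$ as follows.

- If $w$ is inner of generation at least $1$, let $w^+:=w0$.
- If $w=w'z'z$ is outer, with $z'\in D_k$ and $z\in D_{k+1}$, let $w^+:=w'z''$, where $z''\in D_k$ and $\|z''-z'-z\|\le\delta_k$. Such a digit exists because $\|z'+z\|\le\rho_k+2\rho_{k+1}\le2\rho_k$.

The two nodes of a *link* $(w,w^+)$ are a child and a grandchild of one inner node, the *owner* of the link. The generation of the owner is the *level* of the link.

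Call $h-h'-\|p-p'\|$ the *fall* from $(p,h)$ to $(p',h')$. For a link of level $k$ we claim that

$$\|F_w-F_{w^+}\|=O(\rho_{k+1}),\qquad\text{and the fall from }F_w\text{ to }F_{w^+}\text{ is at least }\delta_k/2. \tag{6.1}$$

The first estimate is immediate. For inner $w$ the fall is $\delta_k-\delta_{k+1}$. For outer $w$ we have $\|z\|>\rho_{k+1}$, so the fall is at least

$$\beta_k\|z'\|+\beta_{k+1}\|z\|-\beta_k(\|z'\|+\|z\|+\delta_k)-2\delta_k\ge(\beta_{k+1}-\beta_k)\rho_{k+1}-3\delta_k\ge\delta_k.$$

*Step 2: cubes and hubs.* Let $\ell_k\ge2$ be the least integer with $2^{(\ell_k-2)\nu}\ge2N_k$. Put $s_{k+1}:=2^{-\ell_k}s_k$, where $s_0>0$ is chosen in Step 3. Then

$$s_k=s_0\,2^{-(m/\nu)k^2+O(k\log(k+2))}. \tag{6.2}$$

Assign the cube $B_\emptyset:=[0,s_0]^\nu$ to the empty word. Given the cube $B_w$ of an inner node of generation $k$, cut it into closed *cells* of side $s_{k+1}$, indexed by $\{0,\dots,2^{\ell_k}-1\}^\nu$. A cell is *reserved* if all its indices are congruent to $1$ modulo $4$, and *free* otherwise. Reserved cells are pairwise disjoint, lie in the interior of $B_w$, and have only free neighbors. Any two free cells are joined by a chain of free cells with common facets.

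There are at least $2N_k$ reserved cells. Using distinct ones, give each child $a$ of $w$ a *hub* $H_a$, and give each inner child $a$ a cube $B_a$ as well.

*Step 3: wires.* A node of generation $k$ owns at most $P_k:=N_k+N_kN_{k+1}$ links. Choose nondecreasing positive integers $j_k=O(k+1)$ with $2^{j_k-1}\ge P_k$, and put $\eta_k:=2^{-j_k}s_{k+2}$. Give the links of each owner of generation $k$ distinct odd multiples $q\in(0,s_{k+2})$ of $\eta_k$.

Consider such a link, with number $q$ and owner $w'$. It joins a child $a$ of $w'$ with a child $b$ of an inner child $c$ of $w'$. Call the lowest vertex of a cell, shifted by $(q,\dots,q)$, the *mark* of that cell.

Join the mark of $H_a$ to the mark of $B_c$ by segments through the marks of a chain of distinct adjacent free cells of $B_{w'}$. Let the last of these cells be the lower neighbor of $B_c$ in the first coordinate. Since $q<s_{k+2}$, the mark of $B_c$ is also the mark of its corner cell, which is free. Continue in the same way through free cells of $B_c$ to the mark of $H_b$. Deleting the parts interior to $H_a$ and $H_b$ leaves a simple arc, the *wire* of the link. It consists of edges of the lattice $\eta_k\mathbb Z^\nu$. It meets hubs only at its two ends, and it meets no cube of generation $k+2$.

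*Distinct wires are disjoint.* Each point of a wire of level $k$ has at least $\nu-1$ coordinates congruent to $q$ modulo $s_{k+2}$. Suppose that wires of levels $k\le k'$, with numbers $q$ and $q'$, meet. Since $\nu\ge3$, we get $q\equiv q'$ modulo $s_{k'+2}$. If $k<k'$, this is impossible, because $q$ and $s_{k'+2}$ are even multiples of $\eta_{k'}$ and $q'$ is an odd one. If $k=k'$, the wires have the same owner, since different cubes of one generation are disjoint. Then $q=q'$, and the wires coincide.

A wire of level $k$ has length at most $2^{O(k+1)}s_k$, while $\delta_k=2^{-k^2-O(k+1)}$. By (6.2) and $m>\nu$, we can fix $s_0$ so small that

$$(\text{length of any wire of level }k)+s_{k+1}\le\delta_k/2\quad\text{for all }k. \tag{6.3}$$

Since $\alpha m<\nu$, formula (6.2) also gives

$$\rho_k=O(\eta_k^\alpha). \tag{6.4}$$

*Step 4: the mapping on a compact set.* Each infinite word $\omega=z_0z_1\cdots$ of inner digits determines a point $u_\omega$, the intersection of the cubes of its initial segments. Let $Z$ be the compact set of these points. Let $\Gamma$ be the union of $Z$, all hubs, and all wires. It is compact, because hubs and wires accumulate only at $Z$.

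For a nonempty node $a$, let $u_a\in H_a$ be the initial point of the wire of $(a,a^+)$. For the finitely many outer nodes of generation $1$, choose $u_a\in H_a$ arbitrarily. Define

$$F(u_\omega):=\Big(\sum_jz_j,\ \sum_j\beta_j\|z_j\|\Big),\qquad F(u):=F_a+(0,\|u-u_a\|)\quad\text{for }u\in H_a.$$

On each wire, interpolate affinely in arc length between the values at its ends. Then $h\ge0$ on $\Gamma$, and $F(\bar u)=0$ for $\bar u:=u_{00\cdots}$.

By (6.1) and (6.3), the fall along a wire is at least its length. So (D) holds at all points of a wire other than its terminal point: move forward along the wire. It also holds on $H_a\setminus\{u_a\}$: move toward $u_a$. Thus (D) holds on $\Gamma\setminus Z$, apart from finitely many points different from $\bar u$.

To verify (S) at $u_\omega$, put $a_k:=z_0\cdots z_{k-1}(z_k+\rho_k\theta)$, which is a node. Take $u_k:=u_{a_k}$ and $t_k:=\rho_k$. Then $\|u_k-u_\omega\|\le s_k=o(\rho_k)$, and

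$$p(u_k)-p(u_\omega)=\rho_k\theta-\sum_{j>k}z_j,\qquad h(u_k)-h(u_\omega)\le\beta_k\rho_k+\delta_k.$$

Both $\sum_{j>k}z_j$ and $\delta_k$ are $o(\rho_k)$, so (S) follows.

*Step 5: Hölder continuity on $\Gamma$.* Let $c$ be an inner node of generation $k+1$. The values of $F$ on $Z\cap B_c$ and on the hubs in $B_c$ are within $O(\rho_{k+1})$ of $F_c$. Every wire that meets $B_c$ has level at least $k$ and has an end in one of these hubs. By (6.1) and (6.3),

$$F\text{ has oscillation }O(\rho_{k+1})\text{ on }\Gamma\cap B_c. \tag{6.5}$$

On a wire of level $j\le k$, the Lipschitz constant of $F$ with respect to arc length is $O(\rho_{j+1}/\eta_j)$. By (6.4) this is $O(\eta_k^{\alpha-1})$. On hubs the Lipschitz constant is $1$.

Take $u,u'\in\Gamma$ with $\eta_{k+1}\le t:=\|u-u'\|<\eta_k$. The set $\Gamma$ is covered by the edges of the wires of levels at most $k$, the hubs of generations at most $k+1$, and the cubes of generation $k+1$. All of these are closed boxes with vertices in $\eta_k\mathbb Z^\nu$. Choose such boxes $A\ni u$ and $A'\ni u'$. Since $t<\eta_k$, they contain a common point $u''$ whose coordinates lie between those of $u$ and $u'$.

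If both boxes are cubes $B_c$, they coincide and (6.5) applies. Otherwise $u''\in\Gamma$, and we compare $F(u)$ and $F(u')$ with $F(u'')$. In either case (6.4) gives

$$\|F(u)-F(u')\|=O(\eta_k^{\alpha-1}t+\rho_{k+1})=O(t^\alpha).$$

For $t\ge\eta_0$ the estimate follows from the boundedness of $F$.

*Step 6: extension.* Extend $F$ by (T4), and add $K'\operatorname{dist}(\cdot,\Gamma)^\alpha$ to $h$. For large $K'$ the new $h$ is nonnegative, by the Hölder estimate.

Let $0<\varrho:=\operatorname{dist}(u,\Gamma)\le1$, and move from $u$ a small distance $t$ toward a nearest point of $\Gamma$. The added term decreases by at least $K'\alpha\varrho^{\alpha-1}t$. The Whitney extension changes by $O(\varrho^{\alpha-1}t)$, with a constant independent of $u$ and $K'$. Hence (D) holds at $u$ if $K'$ is large enough. The values on $\Gamma$ are unchanged, and the proof is complete. $\triangle$

**Proof of Theorem 6.1.** If $m+1\le n$, use the linear program above. Let therefore $m>\nu:=n-1$.

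Choose affinely independent $a_0,\dots,a_m\in\mathbb R^m$ with $\sum a_i=0$ and $\|a_i\|_1\le1$. On the unit simplex, $a(y):=\sum y_ia_i$ vanishes only at the barycenter. Fix $\kappa\in(0,1)$ smaller than the minimum of $\|a(y)\|_1$ over the points of the simplex that have a zero component.

With $F$ from Lemma 6.2, put $g_i:=\langle a_i,p\rangle+h$, and consider the following program in $x=(u,r)\in\mathbb R^\nu\times\mathbb R$:

$$\text{minimize }\ r\ \text{ subject to }\ f_i(u,r):=g_i(u)-r\le0,\quad i=0,\dots,m.$$

Averaging the constraints gives $r\ge h(u)\ge0$. Hence $\bar x:=(\bar u,0)$ is a solution.

Every $(u^*,r^*)\in\widehat D^*f(u,r)(y)$ satisfies $r^*=-\sum y_i$ and $u^*\in\widehat D^*g(u)(y)$. In (ii) we would have $a^*=b^*=0$, and so $\sum y_i=0$ with $0\neq y\ge0$. Thus (ii) fails.

If $y$ satisfies (i), then $\sum y_i=1$. After normalization there are $u^j\to\bar u$, points $y^j\to y$ of the simplex, and $u_j^*\in\widehat D^*g(u^j)(y^j)$ with $u_j^*\to0$.

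Suppose that $u^j$ has property (D). Then the points $(u_k,\ g(u^j)-\|u_k-u^j\|\mathbf 1)$ belong to $\operatorname{epi}_\Theta g$. Testing the regular normal $(u_j^*,-y^j)$ on them gives $\|u_j^*\|_1\ge1$. Hence $u^j$ has property (S) for all large $j$.

Choose $\theta$ with $\langle a(y^j),\theta\rangle=-\|a(y^j)\|_1$. By (S), the epigraph contains points whose $u$-increment is $o(t_k)$ and whose $i$th value increment is $t_k(\langle a_i,\theta\rangle+\kappa)+o(t_k)$. Testing the normal on these points gives $\|a(y^j)\|_1\le\kappa$. Therefore $\|a(y)\|_1\le\kappa$, and all components of $y$ are positive. $\triangle$

## 7 Applications to Semi-Infinite and Semidefinite Optimization

Consider the semi-infinite program

$$\text{minimize }\ \vartheta(x)\ \text{ subject to }\ f(x,t)\le0\ \ (t\in T),\quad x\in\Omega\subset\mathbb R^n, \tag{7.1}$$

with $\vartheta$ and $\Omega$ as in the standing assumptions. The next result replaces the general measures of [13, Theorem 7.2 and Corollary 7.3] by atomic ones.

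**Corollary 7.1 (atomic multipliers).** *Let $\bar x$ be a local solution of (7.1). Suppose that $x\mapsto f(x,\cdot)$ is continuous into $Y=\ell^\infty(T)$, or into $Y=\mathcal C(T)$ with $T$ compact Hausdorff. Let $d<\infty$ be admissible for $\mathbb R^n$; for instance, $d=n$ if this mapping is locally Lipschitzian. Then Theorem 5.1 holds with*

$$y^*=\lambda_1\mu_1+\dots+\lambda_d\mu_d,\qquad\lambda_i\ge0,\quad\lambda_i\langle\mu_i,f(\bar x,\cdot)\rangle=0.$$

*The $\mu_i$ are limits along ultrafilters on $T$ if $Y=\ell^\infty(T)$, and Dirac measures if $Y=\mathcal C(T)$. In the latter case $D_N^*$ can be used whenever $T$ is sequentially compact.*

**Proof.** Use (E1) with $e_0=\mathbf 1$ and with $\Lambda$ the set of evaluations. Its weak* closure consists of the functionals described. Complementarity holds term by term because all terms are nonpositive. If $T$ is sequentially compact, the points and coefficients of a bounded sequence in $\Sigma_d$ converge along a subsequence. $\triangle$

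**Corollary 7.2 (rank bound for nonsmooth semidefinite programs).** *Let $\vartheta\colon\mathbb R^n\to\mathbb R$ be locally Lipschitzian, let $f$ be a locally Lipschitzian mapping from $\mathbb R^n$ into a space of real symmetric matrices, and let $\Omega$ be closed. If $\bar x$ locally minimizes $\vartheta$ subject to $f(x)\preceq0$ and $x\in\Omega$, then there are $\lambda\in\{0,1\}$ and $W\succeq0$, not both zero, such that*

$$0\in\lambda\partial\vartheta(\bar x)+\partial\langle W,f\rangle(\bar x)+N(\bar x;\Omega),\qquad\langle W,f(\bar x)\rangle=0,$$

*and $r:=\operatorname{rank}W$ satisfies $r(r+1)/2\le n$.*

**Proof.** Apply Theorem 5.1 with (E2) and $d=n$. The smallest face of the semidefinite cone containing a matrix of rank $r$ has dimension $r(r+1)/2$. Thus $\Sigma_n$ consists of the positive semidefinite matrices satisfying the rank bound, and it is closed. Since $\partial^\infty\vartheta(\bar x)=\{0\}$, condition (2.2) holds, and so $W\neq0$ in (ii). Finally, $\breve D_N^*f(\bar x)(W)\subset\partial\langle W,f\rangle(\bar x)$ by the scalarization formula for Lipschitzian mappings with finite-dimensional range [12, Theorem 1.90]; see also [8]. $\triangle$
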